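# NEARLY TIGHT APPROXIMATION OF MIMO BROADCASTING FOR ENERGY HARVESTING TRANSMITTER WITH PER-CHAIN CIRCUIT POWER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study offline weighted-throughput maximization for an energy harvesting multi-input multi-output (MIMO) broadcast transmitter in which every active RF chain consumes circuit power. Chains can be switched at no cost, and there is no peak-power limit. Let $r$ be the smaller of the number of transmit antennas and the total number of receive antennas. For arbitrary channels, we give a deterministic polynomial-time algorithm with approximation ratio $O(\log r)$. This order is nearly optimal. Every constant ratio is NP-hard, and ratio $(\log r)^{1-\varepsilon}$ is impossible unless NP has quasi-polynomial-time algorithms. For a single multi-antenna user, the algorithm achieves $O(\sqrt{\log r})$. Under the same complexity assumption, broadcasting is therefore strictly harder to approximate than point-to-point transmission.

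***Index Terms***— Energy harvesting, broadcast channel, circuit power, antenna selection, approximation algorithm.

## 1. INTRODUCTION

Circuit power makes it worthwhile for an energy-limited transmitter to work in bursts. Optimal on-off policies for energy harvesting links were derived in [1, 2]. Nan, Chen and Wang [3] solved the time-varying MIMO broadcast problem by reducing it to an equivalent point-to-point link; see also [4].

In [3], one constant describes the circuit power of the whole array, so extra antennas cost nothing. In hardware, each RF chain draws its own power, and the transmitter must decide which chains to run. Xu and Qiu [5] posed this problem for broadcast energy efficiency, and treated it by exhaustive search and a norm-based rule. Later work includes hybrid energy supplies [6], successive convex approximation [7], and sparsity-inducing penalties [8]. To our knowledge, no nontrivial worst-case ratio is known for arbitrary channels.

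The usual tools do not supply one. The greedy guarantee of [9] concerns receive antennas with a fixed input covariance. When the covariance is optimized, many antennas can be profitable together although none is profitable alone. With a hard cap on the number of chains and a fixed low power, even the single-user problem becomes sparse principal component analysis, for which the ratio obtained in [10] is polynomial in the dimension.

In this paper, we show that the on-off operation of [3] makes a logarithmic ratio possible. Our algorithm builds nested antenna sets, each used for half as long as the previous one. A determinant inequality shows that local optimality on these sets bounds the rate of every affordable antenna set. The ratio depends only on the number $r$ of spatial dimensions, however large the transmit array is. We then prove a nearly matching lower bound, under the complexity assumptions stated in Theorem 2.

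Section 2 gives the model. Section 3 develops the algorithm, Section 4 proves the lower bound, and Section 5 concludes.

## 2. MODELING PRELIMINARIES

A transmitter with $N_t$ antennas serves $K$ users with $N_r$ antennas each, in unit-variance Gaussian noise. Put $r:=\min\{N_t,KN_r\}$. Stack the user channels into $H\in\mathbb C^{KN_r\times N_t}$, with columns $h_a$. For an antenna set $S$, let $\Sigma(S):=\sum_{a\in S}h_ah_a^\dagger$.

We write $G_S$ for a principal submatrix, $x_S$ for a subvector, and $|G|$ for a determinant. Logarithms are natural unless marked.

### 2.1. Uplink-Downlink Duality

Order the user weights as $w_1\ge\dots\ge w_K\ge w_{K+1}=0$, with $w_1=1$, and put $\Delta_k:=w_k-w_{k+1}$. Let $Q=\mathrm{diag}(Q_1,\dots,Q_K)\succeq0$ collect the dual uplink covariances. Put $\tilde Q_k:=\mathrm{diag}(Q_1,\dots,Q_k,0,\dots,0)$ and $G_k(Q):=H^\dagger\tilde Q_kH$, and define

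$$R(Q,S):=\sum_k\Delta_k\log|I+G_k(Q)_S|=\sum_k\Delta_k\log|I+\tilde Q_k^{1/2}\Sigma(S)\tilde Q_k^{1/2}|. \tag{1}$$

With active set $S$ and transmit power $P$, the largest weighted sum-rate of dirty paper coding is $\max_{\mathrm{tr}\,Q\le P}R(Q,S)$; see [11] and [3, Lemma 1]. Downlink covariances can be computed from $Q$ as in [11].

We use three standard facts about positive semidefinite matrices.

- **(F1)** For $S\subseteq S'$, the difference $\log|I+G_{S'}|-\log|I+G_S|$ is nonnegative, concave and nondecreasing in $G$. It is the log-determinant of a Schur complement.
- **(F2)** The gain in $\log|I+G_S|$ from adding a given antenna is nonincreasing in $S$.
- **(F3)** $\log|I+X+Y|\le\log|I+X|+\log|I+Y|$.

### 2.2. Energy Harvesting Process

There are $N$ epochs of lengths $L_i$, each with a constant channel. Channels and energy arrivals are known in advance. Let $\Psi_i\ge0$ be the energy leaving the battery in epoch $i$, of which any unused part is discarded. As in [3], causality and battery capacity impose

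$$E_m^c\le\sum_{i\le i_m}\Psi_i\le E_m^a,\qquad m=1,\dots,M, \tag{2}$$

where $i_M=N$. We assume that (2) is feasible, and write $E:=E_M^a$.

### 2.3. Per-Chain Circuit Power Consumption

Chain $a$ consumes $\alpha_a>0$ when active, and $\alpha(S):=\sum_{a\in S}\alpha_a$. A *mode* is a pair $\mu=(Q,S)$, and its *cost* is

$$C(\mu):=\mathrm{tr}\,Q+\alpha(S).$$

Running the mode consumes power $\alpha_0+C(\mu)$, where $\alpha_0\ge0$ is the common circuit power of [3]. An idle transmitter consumes nothing, and switching is free.

## 3. BROADCASTING WITH PER-CHAIN CIRCUIT POWER

A policy assigns durations $l_{i,\mu}\ge0$ to finitely many modes in each epoch. With $R$ evaluated on the channel of epoch $i$, the problem is

$$\max\ \sum_{i,\mu}l_{i,\mu}R(\mu)\quad\text{s.t.}\quad\sum_\mu l_{i,\mu}\le L_i,\quad\sum_\mu l_{i,\mu}(\alpha_0+C(\mu))\le\Psi_i\ \ \forall i,\quad\text{and (2)}. \tag{3}$$

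For a finite list of modes, (3) is a linear program. We construct a short list that can imitate every mode. In Sections 3.1–3.4, we fix one epoch and a cost budget $B>0$.

### 3.1. A Cheap Core of Antennas

The first step uses the optimality conditions of D-optimal design [12].

**Lemma 1** *One can find in polynomial time a set $\mathcal N$ with $\alpha(\mathcal N)\le3r^2B$ such that $\Sigma(S'\setminus\mathcal N)\preceq\Sigma(\mathcal N)$ whenever $\alpha(S')\le B$.*

*Proof.* Keep only the antennas with $\alpha_a\le B$, and work in the span of their columns. If this span is zero, take $\mathcal N=\emptyset$. Otherwise put $\Sigma_z:=\sum_az_ah_ah_a^\dagger$, and maximize $\log|\Sigma_z|-\sum_az_a\alpha_a/B$ over $0\le z_a\le1$.

Fixing $\Sigma_z$ and $\sum_az_a\alpha_a$ imposes at most $r^2+1$ real linear equations. We can therefore move to a maximizer with at most $r^2+1$ fractional entries. Let $\mathcal N$ be its support, and put $\ell_a:=h_a^\dagger\Sigma_z^{-1}h_a$.

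Optimality gives $\ell_a\ge\alpha_a/B$ on $\mathcal N$ and $\ell_a\le\alpha_a/B$ elsewhere. Since $\sum_az_a\ell_a\le r$, we obtain $\alpha(\mathcal N)\le(r+r^2+1)B$. For $a\notin\mathcal N$, we have $h_ah_a^\dagger\preceq\ell_a\Sigma_z\preceq(\alpha_a/B)\Sigma(\mathcal N)$. Summing over $S'\setminus\mathcal N$ completes the proof. ∎

### 3.2. Nested Antenna Sets and a Global Rate Bound

Let $J:=\lceil\log_2(3r^2)\rceil$. A *ladder* is a sequence $\emptyset=S_{-1}\subseteq S_0\subseteq\dots\subseteq S_J$ with $\mathcal N\subseteq S_J$. Write $R_j(S):=R(2^jQ,S)$, and define

$$V(Q):=\sum_{j=0}^J2^{-j}\,[R_j(S_j)-R_j(S_{j-1})]. \tag{4}$$

By (F1), $V$ is concave in $Q$, and $V(Q)\ge R(Q,S_0)$. Optimizing such an auxiliary objective is in the spirit of non-oblivious local search [13].

The next lemma is the main tool. Its telescoping step resembles the comparison of the $J$- and $K$-methods of real interpolation [14].

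**Lemma 2** *Fix a ladder and an index $k$. Let $G=G_k(Q)$ and $G'=G_k(Q')$. Padding inverses with zeros, define*

$$W:=\sum_{j=0}^J\big[(I+2^jG_{S_j})^{-1}-(I+2^jG_{S_{j-1}})^{-1}\big],\qquad 1+g_j(a):=\frac{|I+2^jG_{S_j\cup\{a\}}|}{|I+2^jG_{S_j}|}.$$

*If $\alpha(S')\le B$ and $s\ge1$, then*

$$\log|I+G'_{S'}|\le\log|I+G_{S_0}|+2s\,\mathrm{tr}(WG')+\sum_{a\in S'}\Big[\log(1+g_0(a))+\log\Big(1+\frac1s\sum_{j<J}g_j(a)\Big)\Big]. \tag{5}$$

*Proof.* Write $G=A^\dagger A$, where $A=\tilde Q_k^{1/2}H$ has columns $A_a$. Fix $x$ in the range of $H^\dagger$. Let $u_j$ minimize

$$f_j(u):=\|(x-A^\dagger u)_{S_j}\|^2+2^{-j}\|u\|^2.$$

The minimum is $f_j^*=x_{S_j}^\dagger(I+2^jG_{S_j})^{-1}x_{S_j}$. With $\Lambda_j:=2^{-j}I+\sum_{a\in S_j}A_aA_a^\dagger$, we have

$$f_j(u)=f_j^*+\|\Lambda_j^{1/2}(u-u_j)\|^2. \tag{6}$$

Halving the coefficient $2^{-j}$ lowers the minimum of $f_j$ by at least $2^{-j-1}\|u_j\|^2$. Grouping the terms of $W$ by antenna set therefore gives

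$$x^\dagger Wx\ge f_J^*+\sum_{j<J}2^{-j-1}\|u_j\|^2. \tag{7}$$

Let $j(a)$ be the first level containing $a$, or $J$ if there is none. Put $\xi_a:=(x-A^\dagger u_{j(a)})_a$. For $j<J$, put $v_j:=\Lambda_j^{1/2}(u_{j+1}-u_j)$, and let $Z_j$ be $A^\dagger\Lambda_j^{-1/2}$ with its rows in $S_j$ set to zero. By the rank-one determinant formula, row $a$ of $Z_j$ has squared norm $g_j(a)$. Telescoping in each coordinate yields

$$x=\xi+A^\dagger u_0+\sum_{j<J}Z_jv_j. \tag{8}$$

We next bound the coefficients in (8). First, $f_0^*=\|\xi_{S_0}\|^2+\|u_0\|^2$. Second, (6) gives

$$\|v_j\|^2=f_j(u_{j+1})-f_j^*=f_{j+1}^*-f_j^*-\|\xi_{S_{j+1}\setminus S_j}\|^2+2^{-j-1}\|u_{j+1}\|^2.$$

Adding these identities, we obtain

$$\|\xi_{S_J}\|^2+\|u_0\|^2+\sum_{j<J}\|v_j\|^2=f_J^*+\sum_{j=1}^J2^{-j}\|u_j\|^2.$$

The vector $x-A^\dagger u_J$ lies in the range of $H^\dagger$, so Lemma 1 gives

$$\|\xi_{S'\setminus S_J}\|^2\le\|(x-A^\dagger u_J)_{\mathcal N}\|^2\le f_J^*-2^{-J}\|u_J\|^2.$$

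Together with (7), the last two displays imply

$$\|\xi_{S'}\|^2+\|u_0\|^2+\sum_{j<J}\|v_j\|^2\le2x^\dagger Wx. \tag{9}$$

Put $M_s:=(I+G+s^{-1}\sum_{j<J}Z_jZ_j^\dagger)_{S'}$. If $y=Lc$ and $L$ has full row rank, then $y^\dagger(LL^\dagger)^{-1}y\le\|c\|^2$. Hence (8) and (9) give $x_{S'}^\dagger M_1^{-1}x_{S'}\le2x^\dagger Wx$.

Now $G'$ is a sum of matrices $xx^\dagger$ of the kind considered, and $M_s\succeq M_1/s$. Thus $\mathrm{tr}(M_s^{-1}G'_{S'})\le2s\,\mathrm{tr}(WG')$. By concavity of the log-determinant,

$$\log|I+G'_{S'}|\le\log|M_s+G'_{S'}|\le\log|M_s|+2s\,\mathrm{tr}(WG').$$

By (F3) and Hadamard's inequality,

$$\log|M_s|\le\log|I+G_{S'}|+\sum_{a\in S'}\log\Big(1+\frac1s\sum_{j<J}g_j(a)\Big).$$

Finally, (F1) and (F2) give $\log|I+G_{S'}|\le\log|I+G_{S_0}|+\sum_{a\in S'}\log(1+g_0(a))$. ∎

### 3.3. Ladder Construction

Fix a price $\theta>0$. Set

$$(\rho,\kappa):=(J\theta,\,J)\quad\text{if }K>1,\qquad(\rho,\kappa):=(\theta,\,\sqrt J)\quad\text{if }K=1.$$

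---
**Algorithm 1** "Antenna Ladder"

1. Set $Q=0$, $S_0=\dots=S_{J-1}=\emptyset$, and $S_J=\mathcal N$.
2. Replace $Q$ by a maximizer of $V(Q^+)-\rho\,\mathrm{tr}\,Q^+$ over block-diagonal $Q^+\succeq Q$.
3. If $R_j(S_j\cup\{a\})-R_j(S_j)>\theta\alpha_a$ for some $a$ and $0\le j\le J$, *promote* $a$ to level $j$ by adding it to $S_j,\dots,S_J$, and go to Step 2.
4. Return $Q$ and the ladder.
---

Step 2 is a convex program. The sets only grow, so there are at most $N_t(J+1)$ promotions. Let $V$ denote the final value of (4).

**Lemma 3** *At termination:*

*(i) $\rho\,\mathrm{tr}\,Q\le V$;*

*(ii) $\theta\sum_j2^{-j}\alpha(S_j)\le6V+\theta B$;*

*(iii) every mode of cost at most $B$ has rate at most $V+2\kappa\theta B$.*

*Proof.* Put $X_j(S):=R_j(S)-\frac12R_{j+1}(S)$. The function $\log(1+t)-\frac12\log(1+2t)$ vanishes at zero and is increasing. By eigenvalue interlacing, $X_j(S)$ is nondecreasing in both $j$ and $S$. Summation by parts gives

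$$V=\sum_{j<J}2^{-j}X_j(S_j)+2^{-J}R_J(S_J)\ge\sum_{j=0}^J2^{-j}X_j(S_j). \tag{10}$$

(i) The identity in (10) shows that promotions do not decrease $V$. Thus $V-\rho\,\mathrm{tr}\,Q$ starts at zero and never decreases.

(ii) Let $\mathcal P_j\subseteq S_j\setminus S_{j-1}$ consist of the antennas whose last promotion was to level $j$, listed in order of promotion. When $a\in\mathcal P_j$ was promoted, its gain exceeded $\theta\alpha_a$ relative to a set containing all its predecessors. By (F1) and (F2), this remains true for the final, larger $Q$ and relative to the predecessors alone. Hence $\theta\alpha(\mathcal P_j)\le R_j(\mathcal P_j)$.

Concavity of the second expression in (1) in $\Sigma$ gives

$$R_j(\mathcal P_j)+R_j(S_{j-1})\le2R_{j-1}(S_j)=R_j(S_j)+2X_{j-1}(S_j)\le R_j(S_j)+2X_j(S_j).$$

By (4) and (10), $\theta\sum_j2^{-j}\alpha(\mathcal P_j)\le3V$. The claim follows from

$$\sum_j2^{-j}\alpha(S_j)\le2\sum_j2^{-j}\alpha(\mathcal P_j)+2^{-J}\alpha(\mathcal N)$$

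and $2^{-J}\alpha(\mathcal N)\le B$.

(iii) Let the mode be $(Q',S')$. Multiply (5) by $\Delta_k$ and sum over $k$. The weighted sum of the terms $\mathrm{tr}(WG')$ is the derivative of $V$ at $Q$ in direction $Q'$. By Step 2, it is at most $\rho\,\mathrm{tr}\,Q'$.

For $K>1$, take $s=1$ and use $\log(1+\sum_jg_j)\le\sum_j\log(1+g_j)$. Since Step 3 finds no promotion,

$$R(Q',S')\le V+2J\theta\,\mathrm{tr}\,Q'+(J+1)\theta\alpha(S').$$

For $K=1$, Step 3 gives $g_j(a)\le e^{\theta\alpha_a}-1$. Take $s=\sqrt J$. Bernoulli's inequality bounds the last logarithm in (5) by $\sqrt J\,\theta\alpha_a$, so

$$R(Q',S')\le V+2\sqrt J\,\theta\,\mathrm{tr}\,Q'+(\sqrt J+1)\theta\alpha(S').$$

Both bounds are at most $V+2\kappa\theta B$. ∎

### 3.4. Power Allocation Across the Levels

We now attach a covariance $Q^{(j)}$ to each set $S_j$.

- For $K>1$, take $Q^{(j)}:=2^jQ$.
- For $K=1$, place power $4/\theta$ on each eigendirection of $\Sigma_j:=\Sigma(S_j)$ whose eigenvalue exceeds $\theta/4$.

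Define $\bar R:=\sum_j2^{-j}R(Q^{(j)},S_j)$ and $\bar C:=\sum_j2^{-j}C(Q^{(j)},S_j)$.

**Lemma 4** *In both cases, $\bar R\ge V/4$ and $\theta\bar C\le30\bar R+\theta B$.*

*Proof.* For $K>1$, we have $\bar R\ge V$. The transmit-power part of $\theta\bar C$ is $(J+1)\theta\,\mathrm{tr}\,Q\le2V$, and Lemma 3(ii) bounds the rest.

Now let $K=1$. For $0<s\le1$, put

$$A_j:=sQ^{1/2}\Sigma_jQ^{1/2},\qquad T_j:=(I+2^jA_j)^{-1},\qquad Y_j:=sQ^{1/2}(T_j-T_{j+1})Q^{1/2},$$

with $A_{-1}:=0$ and $T_{J+1}:=0$. The matrices $T_j$ decrease, so $Y_j\succeq0$ and $\sum_jY_j\preceq sQ$. Also $\Sigma_j^{1/2}Y_j\Sigma_j^{1/2}\preceq2^{-j}I$, because $T_j-T_{j+1}\preceq T_j$ and $A_jT_j\preceq2^{-j}I$.

Differentiating (4) and summing by parts gives

$$\begin{aligned}s\frac{d}{ds}V(sQ)&=\sum_j\mathrm{tr}\big[A_jT_j-A_{j-1}(I+2^jA_{j-1})^{-1}\big]\\&\le\sum_j\mathrm{tr}[(A_j-A_{j-1})T_j]=\sum_j\mathrm{tr}(\Sigma_jY_j).\end{aligned}$$

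Let $\lambda_{j,i}$ be the eigenvalues of $\Sigma_j$. Evaluate each trace in the eigenbasis of $\Sigma_j$, splitting the eigenvalues at $\theta/(4\sqrt s)$. This yields

$$s\frac{d}{ds}V(sQ)\le\sum_j2^{-j}\,\#\Big\{i:\lambda_{j,i}>\frac{\theta}{4\sqrt s}\Big\}+\frac{\theta\sqrt s}{4}\,\mathrm{tr}\,Q.$$

Integrating against $ds/s$ over $(0,1]$ and using Lemma 3(i), we get

$$V\le2\sum_{j,i}2^{-j}\big(\log(4\lambda_{j,i}/\theta)\big)^++\frac\theta2\,\mathrm{tr}\,Q\le2\bar R+\frac V2.$$

Thus $V\le4\bar R$. Each active stream has rate at least $\log2$, so the transmit-power part of $\theta\bar C$ is at most $4\bar R/\log2\le6\bar R$. By Lemma 3(ii), the circuit part is at most $24\bar R+\theta B$. ∎

### 3.5. Overall Broadcasting Solution

Put $B_{\max}:=2\max\{\alpha_0+\sum_{a=1}^{N_t}\alpha_a,\ E/\min_iL_i\}$. For every epoch and every integer power of two $B$ in $[\min_{a\ge1}\alpha_a,\,2B_{\max}]$, proceed as follows.

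1. Compute $\mathcal N$ and $R_B:=\max_{\mathrm{tr}\,Q\le B}R(Q,\mathcal N)$. List the maximizing *core mode*. If $R_B=0$, skip the next step.
2. Run Algorithm 1 for each $\theta$ with $6\kappa\theta B\in\{2^{1-i}R_B:0\le i\le J+3\}$. List all the modes $(Q^{(j)},S_j)$.

Finally, solve (3) as a linear program over the listed modes.

**Theorem 1** *For rational input data, this procedure runs in deterministic polynomial time. It approximates (3) within a factor $O(\log 2r)$ for any $K$, and within $O(\sqrt{\log2r})$ for $K=1$. The implied constants are absolute.*

*Proof.* Start with any feasible policy, and delete its zero-rate modes.

We first remove costs above $B_{\max}$. Replace each such mode $(Q,S)$ by the mode $(sQ,S)$ of cost $B_{\max}$, lengthened to use the same energy. Since $R(sQ,S)\ge sR(Q,S)$, the fraction of throughput retained is at least

$$\frac{B_{\max}-\alpha(S)}{B_{\max}+\alpha_0}\ge\frac12.$$

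The new modes occupy time at most $E/B_{\max}\le L_i/2$ in epoch $i$. Multiplying all durations by $2/3$ restores feasibility. At least one third of the throughput remains.

Next, consider a remaining mode $(Q',S')$ of cost $C'$ and rate $R'$. Choose a listed budget with $B/2<C'\le B$. We claim that listed modes, with total time fraction at most one, achieve average rate at least $R'/(744\kappa)$ at average cost at most $B/2$.

Lemma 1 gives $\Sigma(S')\preceq2\Sigma(\mathcal N)$, so $R'\le2R_B$. The core mode costs at most $4r^2B$. If $R'\le R_B/(8r^2)$, running it for the fraction $1/(8r^2)$ proves the claim.

Otherwise, some listed price satisfies $R'/2\le6\kappa\theta B\le R'$. Lemma 3(iii) gives $V\ge4\theta B$. Lemma 4 then gives $\bar R\ge\theta B$ and $\theta\bar C\le31\bar R$. Run level $j$ for the time fraction $2^{-j}\theta B/(62\bar R)$. These fractions sum to less than one. The average cost is at most $B/2$, and the average rate is $\theta B/62\ge R'/(744\kappa)$, as claimed.

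These replacements increase neither on-time nor energy, including the energy due to $\alpha_0$. The original $\Psi_i$ thus remain feasible, and the linear program is within a factor $2232\kappa$ of (3).

Only polynomially many convex programs are solved, and exact solutions are unnecessary. On the relevant superlevel sets, the variables and the first two derivatives of each objective are bounded by numbers of polynomial bit length. Polynomially many bits of accuracy therefore give the first-order conditions, and the tests in Step 3, to within a small constant fraction of the prices. This changes only the absolute constant. ∎

The same replacements show that some listed mode approximates the best energy efficiency $\sup_\mu R(\mu)/(\alpha_0+C(\mu))$ within the factors of Theorem 1. This covers the problem of [5] without its power cap and minimum-rate constraint.

## 4. HARDNESS RESULTS

We now construct channels on which no efficient algorithm does much better. The construction combines $D$ tests. A satisfying assignment profits from all of them at once. Without one, each user or antenna can profit substantially from at most one.

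A multiscale principle of this kind underlies the hardness of unique coverage [15]. Our channel matrix imitates the dyadic decomposition of the triangular matrix, which separates a factorization norm from the determinant bound in [16]. Auxiliary symbols are local to this section.

### 4.1. Constraint Graphs

We use the PCP theorem in constraint-graph form, followed by the preprocessing lemma of [17]. There are constants $d$ and $\eta>0$, and a finite alphabet $\mathcal A$, for which the following problem is NP-hard.

The input is a $d$-regular multigraph on $n$ vertices, with a loop at every vertex and a binary constraint on every edge. All eigenvalues of its normalized adjacency matrix $P$, except the largest, have modulus at most $1-\eta$. One must distinguish two cases.

- **YES:** some assignment satisfies all constraints.
- **NO:** under every assignment, at least $\eta n$ vertices meet a violated edge.

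A *left pair* $(u,b)$ is a vertex $u$ with an assignment $b$ to its neighbors, including $u$, that satisfies all constraints at $u$. A *right pair* is $(v,\beta)$ with $\beta\in\mathcal A$. We call $b$ and $\beta$ *labels*. The two pairs are *consistent* if $v$ is a neighbor of $u$ and $b(v)=\beta$.

Let $F$ have rows indexed by left pairs and columns by right pairs, with entry $P_{uv}$ on consistent pairs and zero elsewhere. The operator $T$ will always sum a vector over its labels.

The next lemma adapts the analytic parallel repetition of Dinur and Steurer [18] to a two-sided $p$-norm bound.

**Lemma 5** *There are constants $p\ge2$ and $\lambda<1$ such that, in the NO case, for all $\ell\ge1$ and $x,y\ge0$,*

$$\|F^{\otimes\ell}y\|_p\le\lambda^\ell\|Ty\|_p,\qquad\|(F^{\mathsf T})^{\otimes\ell}x\|_p\le\lambda^\ell\|Tx\|_p.$$

*Proof.* We first show that, for a constant $\gamma>0$,

$$x^{\mathsf T}Fy\le(1-\gamma)\|Tx\|_2\|Ty\|_2. \tag{11}$$

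Normalize $s=Tx$ and $t=Ty$ to unit length. By bilinearity, we may assume that each vertex puts all its mass on one label. Call an adjacent pair $(u,v)$ bad unless its chosen labels are consistent. Then

$$\zeta:=1-x^{\mathsf T}Fy=\frac12\sum_{u,v}P_{uv}(s_u-t_v)^2+\sum_{\text{bad}}P_{uv}s_ut_v\ge\frac12\sum_{\text{bad}}P_{uv}s_u^2.$$

The right labels violate constraints at a set $\mathcal U$ of at least $\eta n$ vertices. Every $u\in\mathcal U$ belongs to a bad pair, so $\|s_{\mathcal U}\|_2^2\le2d\zeta$.

Let $s^\perp$ be the part of $s$ orthogonal to the constants. Then $(1-\zeta)^2\le\|Ps\|_2^2\le1-\eta\|s^\perp\|_2^2$, so $\|s^\perp\|_2^2\le2\zeta/\eta$. For $\zeta<\eta/2$, it follows that

$$\sqrt{\eta-2\zeta}-\sqrt{2\zeta/\eta}\le\|s_{\mathcal U}\|_2\le\sqrt{2d\zeta}.$$

This fails for all sufficiently small $\zeta$, which proves (11).

Maximizing (11) over $x$ gives $\sum_u\max_b(Fy)_{u,b}^2\le(1-\gamma)\|Ty\|_2^2$. Taking $y=F^{\mathsf T}x$, for which $Ty=PTx$, gives $\|F^{\mathsf T}x\|_2^2\le(1-\gamma)\|Tx\|_2^2$.

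To prove the lemma for $\ell=1$, convexity again lets us assume one label per vertex. Apply the last two bounds to the entrywise powers $y^{p/2}$ and $x^{p/2}$. Jensen's inequality gives

$$\sum_u\max_b(Fy)_{u,b}^p\le(1-\gamma)\|Ty\|_p^p,\qquad\|F^{\mathsf T}x\|_p^p\le(1-\gamma)\|Tx\|_p^p.$$

It remains to bound the other left labels. Any such label $b'$ differs from the chosen maximizing label at some neighbor $v_0$. Averaging their two values gives, with $t=Ty$,

$$(Fy)_{u,b'}\le\sum_vP_{uv}t_v-\tfrac12P_{uv_0}t_{v_0}.$$

The coefficients sum to at most $1-1/(2d)$. By Hölder's inequality, $(Fy)_{u,b'}^p\le(1-\frac1{2d})^{p-1}\sum_vP_{uv}t_v^p$. Therefore

$$\|Fy\|_p^p\le\Big[1-\gamma+|\mathcal A|^d\big(1-\tfrac1{2d}\big)^{p-1}\Big]\|Ty\|_p^p.$$

Choose $p$ so that the bracket is at most $\lambda^p:=1-\gamma/2$.

For general $\ell$, replace the tensor factors by $T$ one at a time. All intermediate vectors are nonnegative, so the case $\ell=1$ applies on every fiber. ∎

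### 4.2. Channel Construction

Fix an integer $D\ge2$, and put $\tau:=(64D^2)^2$. Choose $\ell=O(\log D)$ with $D\lambda^\ell\le\tau^{-2}$, and put $\nu:=n^\ell$.

Form a $\nu\times\nu$ matrix $U$ as follows. Round the square root of each positive entry of $P^{\otimes\ell}$ down to a power of two, and attach a sign. The other entries are zero. Then $\mathrm{tr}(UU^{\mathsf T})\ge\nu/4$, and all rows and columns have norm at most one.

With independent uniform signs, $\mathbb E\,\mathrm{tr}[(UU^{\mathsf T})^2]\le2\nu$, since only terms with a repeated row or column survive. Conditional expectations find such signs deterministically. If a fraction $\phi$ of the singular values are at least $1/4$, Cauchy–Schwarz gives $1/4\le1/16+\sqrt{2\phi}$. Hence $\phi\ge1/60$.

Index a matrix $\hat U$ like $F^{\otimes\ell}$. Its entry is $U_{uv}$ when all $\ell$ coordinates are consistent, and zero otherwise. Its rows have norm at most one. With $\mathbf 1\in\mathbb R^D$, put

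$$A:=\mathbf 1\mathbf 1^{\mathsf T}\otimes\begin{pmatrix}0&\hat U\\\hat U^{\mathsf T}&0\end{pmatrix}.$$

Let $\Omega$ be the index set of $A$. A *symbol* in $\Omega$ consists of a copy number, a side, a vertex tuple and a label tuple. Its *question* is what remains after deleting the labels. Thus $T^{\mathsf T}T$ indicates whether two symbols have the same question.

Let $A^{\circ2}$ be the entrywise square of $A$. In the NO case, Lemma 5 and $\|\mathbf 1\mathbf 1^{\mathsf T}\|_{p\to p}=D$ give

$$\|A^{\circ2}y\|_p\le\tau^{-2}\|Ty\|_p\qquad(y\ge0). \tag{12}$$

The channel is the real symmetric matrix

$$H:=\sum_{j=1}^DH^{(j)},\qquad H^{(j)}:=I^{\otimes(j-1)}\otimes A\otimes(T^{\mathsf T}T)^{\otimes(D-j)}.$$

Transmit antennas and single-antenna users are both indexed by strings in $\Omega^D$. All weights equal one, $\alpha_0=0$, and $\alpha_a=D^{-2}$.

### 4.3. Energy Efficiency Gap

**Lemma 6** *In the YES case, some mode has $R/C\ge D^2/6000$. In the NO case, every mode has $R\le3DC$.*

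*Proof.* **YES case.** A satisfying assignment selects one symbol for each question. Let $S$ be the set of strings of selected symbols. On these symbols, $T^{\mathsf T}T$ restricts to $I$ and $\hat U$ restricts to $U$. Hence $H_S$ is a Kronecker sum.

A uniformly random eigenvalue of $H_S$ is therefore a sum of $D$ independent terms. With probability $1/D$, a term is $\pm D$ times a random singular value of $U$, and otherwise it is zero. Exactly one term is of the first kind with probability $(1-1/D)^{D-1}\ge1/e$. So at least $|S|/(60e)$ eigenvalues have modulus at least $D/4$.

Activate $S$, and give uplink power $D^{-2}$ to each user in $S$. The cost is $2|S|/D^2$, and the rate is at least $|S|\log(17/16)/(60e)$. This proves the first claim.

**NO case.** Put $\Phi(M):=\log|I+MM^{\mathsf T}|$. This function is invariant under transposition, and does not increase when rows or columns are scaled down or deleted. Write $\|\cdot\|_*$ for the nuclear norm. We have

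$$\Phi(M)\le\|M\|_*,\qquad\Phi(M)\le2\sqrt{\mathrm{rank}(M)\,\|M\|_*},\qquad\Phi\Big(\sum_{i=1}^tM_i\Big)\le t\sum_{i=1}^t\Phi(M_i). \tag{13}$$

The first two bounds follow from $\log(1+\sigma^2)\le\min\{\sigma,2\sqrt\sigma\}$. The third follows from (F3) and $(\sum M_i)(\sum M_i)^{\mathsf T}\preceq t\sum M_iM_i^{\mathsf T}$.

Consider a mode with uplink power vector $q$ and active set $S$. Put $z:=Dq+\mathbf 1_S/D$, $Z:=\mathrm{diag}(z)$, and $m:=\|z\|_1=DC$. With $M_j:=Z^{1/2}H^{(j)}Z^{1/2}$, the rate is at most $\Phi(\sum_jM_j)$. We show that this is at most $3m$.

The entries of $A$ are inner products of a row vector and a column vector, each of norm at most one. For a left index $i$, take $(\hat U_i,0)$ and $(0,\hat U_i)$ respectively, where $\hat U_i$ is row $i$ of $\hat U$. For a right index $i$, take $(0,e_i)$ and $(e_i,0)$. The matrices $I$ and $T^{\mathsf T}T$ have such representations too, and hence so does $H^{(j)}$. Since $\|XY\|_*\le\|X\|_F\|Y\|_F$, every set $\mathcal I$ of strings satisfies

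$$\|(M_j)_{\mathcal I}\|_*\le\sum_{\omega\in\mathcal I}z_\omega. \tag{14}$$

Two strings are in the same *$j$-class* if their first $j$ symbols agree and their remaining questions agree. Let $z_j(\omega)$ be the total $z$-weight of the $j$-class of $\omega$. Then $z_0(\omega)\ge\dots\ge z_D(\omega)$. At level $j$, call $\omega$

- *heavy* if $z_j(\omega)>\tau$;
- *light* if $z_{j-1}(\omega)\le\tau$;
- *critical* if $z_j(\omega)\le\tau<z_{j-1}(\omega)$.

*Critical entries.* Let $M^{\rm c}$ be the sum over $j$ of the parts of $M_j$ whose row and column are both critical at level $j$. Each string is critical at no more than one level. By (13) and (14), $\Phi(M^{\rm c})\le m$.

*Heavy columns.* Columns of $H^{(j)}$ in one $j$-class are identical, and there are at most $m/\tau$ heavy classes. The heavy columns of $M_j$ thus form a matrix of rank at most $m/\tau$ and nuclear norm at most $m$. By (13), it has $\Phi\le2m/\sqrt\tau$.

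*Light columns.* In the light-column submatrix of $M_j$, merge the rows within each $j$-class by adding their weights, and do the same for the columns. This preserves the nonzero singular values. The result is block diagonal, with blocks indexed by the first $j-1$ symbols and the last $D-j$ questions.

Each block equals $\mathrm{diag}(x)^{1/2}A\,\mathrm{diag}(y)^{1/2}$. Here $x\in\mathbb R_+^\Omega$ lists the $j$-class weights, and $y$ is $x$ with its non-light entries set to zero. The entries of $Tx$ are $(j-1)$-class weights, so $Ty\le\tau$ entrywise. By (12), the vector $g:=A^{\circ2}y$ satisfies

$$\|g\|_p^p\le\tau^{-2p}\,\tau^{p-1}\|y\|_1\le\tau^{-p}\|x\|_1.$$

Put $\beta:=p/(p+1)$. Hadamard's inequality, the bound $\log(1+t)\le2t^\beta$, and Hölder's inequality show that the block has

$$\Phi\le\sum_i\log(1+x_ig_i)\le2\|x\|_1^{\beta}\big(\|g\|_p^p\big)^{1-\beta}\le\frac{2\|x\|_1}{\sqrt\tau}.$$

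Summing over the blocks, the light columns of $M_j$ also have $\Phi\le2m/\sqrt\tau$.

*Combining the bounds.* The entries of $M_j$ not included in $M^{\rm c}$ split into four submatrices:

1. heavy rows;
2. heavy columns in non-heavy rows;
3. light columns in non-heavy rows;
4. critical columns in light rows.

Since $M_j$ is symmetric, each has $\Phi\le2m/\sqrt\tau$. Applying the last bound in (13) twice gives

$$\Phi\Big(\sum_jM_j\Big)\le2m+2(4D)^2\cdot\frac{2m}{\sqrt\tau}=3m.\qquad∎$$

**Theorem 2** *Restrict (3) to one epoch, a real channel, $K=N_t=r$ single-antenna users, equal weights, equal chain powers and $\alpha_0=0$. Then no polynomial-time algorithm achieves:*

*(i) any constant ratio, unless $\mathrm P=\mathrm{NP}$;*

*(ii) ratio $(\log r)^{1-\varepsilon}$ for a fixed $0<\varepsilon<1$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$;*

*(iii) ratio $o(\log r/(\log\log r)^2)$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{n^\varepsilon})$ for every $\varepsilon>0$.*

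*The same statements hold for energy efficiency maximization.*

*Proof.* Use the channel of Section 4.2, an epoch of unit length, and available energy $D^{-2}$. In the YES case, the mode of Lemma 6 can spend all this energy within the epoch, giving throughput at least $1/6000$. In the NO case, every policy has throughput at most $3/D$. Both throughput and energy efficiency thus have a gap of $D/18000$.

The instance is constructed in time polynomial in $r=|\Omega|^D$, and

$$D\log2\le\log r=O(D\log D\log n).$$

For (i), take a sufficiently large constant $D$.

For (ii), take $D=\lceil(\log n)^{1/\varepsilon}\rceil$. Then $r$ is quasi-polynomial in $n$, and $(\log r)^{1-\varepsilon}=O(D^{1-\varepsilon^2}\log D)=o(D)$.

For (iii), take $D=\lceil n^\delta\rceil$ with any fixed $\delta>0$. Then $\log r/(\log\log r)^2=O(D)$. The assumed algorithm would decide the constraint problem in time $2^{O(n^\delta\log^2n)}$, and $\delta$ is arbitrary. ∎

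## 5. CONCLUSIONS

With per-chain circuit power, free switching and no peak-power limit, offline energy harvesting MIMO broadcasting can be approximated within $O(\log r)$. Unless NP has subexponential-time algorithms, this is optimal up to a factor $O((\log\log r)^2)$.

A single user admits ratio $O(\sqrt{\log r})$, which lies below the broadcast hardness bound. Under the assumption of Theorem 2(ii), broadcasting and point-to-point transmission therefore have different approximability once each chain is charged separately. We have not optimized the constants, and we leave open whether the single-user ratio is best possible.

## 6. REFERENCES

[1] J. Xu and R. Zhang, "Throughput optimal policies for energy harvesting wireless transmitters with non-ideal circuit power," *IEEE J. Sel. Areas Commun.*, 2014.

[2] O. Orhan, D. Gündüz, and E. Erkip, "Throughput maximization for an energy harvesting communication system with processing cost," in *Proc. ITW*, 2012.

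[3] Z. Nan, T. Chen, and X. Wang, "Optimal MIMO broadcasting over time-varying wireless channels for energy harvesting transmitter with non-ideal circuit power," in *Proc. ICASSP*, 2014.

[4] Z. Chen, P. Fan, D. O. Wu, and K. B. Letaief, "Weighted sum-throughput maximization for MIMO broadcast channel: Energy harvesting under system imperfection," arXiv:1511.01953.

[5] J. Xu and L. Qiu, "Energy efficiency optimization for MIMO broadcast channels," arXiv:1202.3510.

[6] Z. Zhou, S. Zhou, J. Gong, and Z. Niu, "Energy-efficient antenna selection and power allocation for large-scale multiple antenna systems with hybrid energy supply," arXiv:1408.5583.

[7] O. Tervo, L.-N. Tran, H. Pennanen, S. Chatzinotas, B. Ottersten, and M. Juntti, "Energy-efficient multicell multigroup multicasting with joint beamforming and antenna selection," *IEEE Trans. Signal Process.*, vol. 66, no. 18, 2018.

[8] Z. Wang, S. Chen, and E. Björnson, "Sparse activation for sustainable cell-free massive MIMO networks: Less is more," arXiv:2606.03912.

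[9] R. Vaze and H. Ganapathy, "Sub-modularity and antenna selection in MIMO systems," arXiv:1108.1676.

[10] S. O. Chan, D. Papailiopoulos, and A. Rubinstein, "On the worst-case approximability of sparse PCA," arXiv:1507.05950.

[11] S. Vishwanath, N. Jindal, and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, 2003.

[12] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[13] Y. Filmus and J. Ward, "Monotone submodular maximization over a matroid via non-oblivious local search," *SIAM J. Comput.*, vol. 43, 2014.

[14] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, 1976.

[15] V. Guruswami and E. Lee, "Nearly optimal NP-hardness of unique coverage," in *Proc. SODA*, 2016.

[16] J. Matoušek, A. Nikolov, and K. Talwar, "Factorization norms and hereditary discrepancy," arXiv:1408.1376.

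[17] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, no. 3, 2007.

[18] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014; arXiv:1305.1979.
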